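\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oD}{\overline{D}}
\DeclareMathOperator{\lev}{lev}

\begin{document}
\title{\Large\bf Attainable Constants in the Law of the Iterated Logarithm for Estimators in GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the law of the iterated logarithm (LIL) for maximum likelihood in a generalized linear model can be improved, by model selection or by any other method. The error is measured in the Fisher information norm, scaled so that maximum likelihood has LIL constant $1$. For an arbitrary set $E$ of regression coefficients and an arbitrary function $c:E\to[0,1]$, we give a necessary and sufficient condition for the existence of an estimator with LIL constant at most $c(\beta)$ at every $\beta\in E$. The condition involves only $c$ and the distances between points of $E$, and the estimator can be chosen to lose nothing outside $E$. It follows that the best constant $\kappa(E)$ on $E$ satisfies $\sqrt{D(E)}\le\kappa(E)\le(1+\sqrt{D(E)})/2$, where $D$ is a logarithmic analogue of packing dimension. Every pair $(D,\kappa)$ allowed by these inequalities occurs. We also characterize the sets of almost sure superefficiency, and show that strongly consistent selection among countably many points can raise the best constant on a compact set from $1/2$ to $1$.
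\end{abstract}

\section{INTRODUCTION}

The generalized linear models (GLMs) of \cite{Nelder1972} include logistic and Poisson regression, which have natural links, as well as the probit model and negative binomial regression, which do not. Consistency and asymptotic normality of the maximum likelihood estimator (MLE) $\hat\beta_n$ in these models go back to \cite{Fahrmeir1985}.

The almost sure rate of the MLE is described by the law of the iterated logarithm (LIL). It was obtained by \cite{He1995} for M-estimators and by \cite{Qian2006} for binomial regression. For weighted GLMs with general links, \cite{Yang2019} studied the LIL
\[
\limsup_{n\to\infty}\frac{\|\hat\beta_n-\beta\|}{\sqrt{n^{-1}\log\log n}}\in(0,\infty)\qquad a.s.
\]
in every correct sub-model. They used it, in the tradition of \cite{Hannan1979}, to derive the strong consistency of BIC and related criteria.

These two conclusions together lead to a further question. A strongly consistent criterion followed by the MLE is itself an estimator, and at $\beta=0$ it is eventually exact. Its LIL constant at that point is therefore zero, although that of the MLE is positive. One could select from a much richer list of candidates, or shrink towards the selected candidate without adopting it. \emph{On which sets of coefficients, and by how much, can the LIL constant be lowered?}

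Earlier work on related questions falls into two groups. The first concerns superefficiency in distribution. \cite{LeCam1953} and \cite{Bahadur1964} confined it to Lebesgue null sets, and \cite{Vovk2009} showed that a stronger form of it can occur only on a countable set when the parameter is scalar. \cite{Ermakov2012} gave sharp local minimax bounds in the zone of moderate deviations. These results are about the distribution of the estimator at each sample size. The second group concerns the whole sequence of estimates. \cite{Farrell1964}, \cite{Kirichenko2020} and \cite{Duchi2024} showed, in different formulations, that the factor $\log\log n$ cannot be avoided. The closest to our question is \cite{Duchi2024}, which covers one-parameter GLMs. In the normal location model it shows that an error bound valid for all $n$ with probability $1-\alpha$, throughout a ternary Cantor set of parameters, has at least $\sqrt{(1-\alpha)/8}$ times the LIL constant of the MLE. It does not identify the best constant, or the parameter sets on which a smaller one is possible.

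We answer the question for independent responses, with the error measured in the Fisher information norm. In our units the MLE has constant $1$ everywhere. The main result, Theorem~\ref{thm:main}, characterizes all functions $c(\beta)\le1$ that bound the LIL constant of some estimator. The criterion is geometric, and it is the same for every response family, link and design that we consider. From it we obtain, for the best constant $\kappa(E)$ on a set $E$,
\[
\sqrt{D(E)}\ \le\ \kappa(E)\ \le\ \frac{1+\sqrt{D(E)}}2 .
\]
Roughly, $D(E)=\delta$ means that $\exp(k^\delta)$ sets of diameter $2^{-k}$ are needed to cover $E$. Both ends and all intermediate values occur. Thus $D(E)$ decides whether $\kappa(E)<1$, but it does not determine $\kappa(E)$.

Section~2 recalls the model and defines the LIL constant of an estimator. Section~3 lists the regularity conditions and states the general results. Section~4 computes the best constant for a family of examples, and Section~5 comments on the scope of the results. The proofs are collected in the APPENDIX.

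\section{GENERALIZED LINEAR MODELS}

Let $x_1,x_2,\ldots\in\R^p$ be fixed covariates, with $p$ fixed. Under $P_\beta$, $\beta\in\R^p$, the responses $y_1,y_2,\ldots$ are independent, and $y_i$ has distribution
\[
\exp\{y\theta_i-b(\theta_i)\}\,d\mu(y),\qquad \theta_i=u(x_i^\top\beta).
\]
The measure $\mu$ is not concentrated at one point. We write $\Theta$ for the interior of the natural parameter space, on which $b$ is smooth and $\ddot b>0$. The log-likelihood, the score and the Fisher information are
\begin{align*}
l_n(\beta)&=\sum_{i=1}^n\{y_iu(x_i^\top\beta)-b(u(x_i^\top\beta))\},\\
S_n(\beta)&=\sum_{i=1}^n\dot u(x_i^\top\beta)\{y_i-\dot b(u(x_i^\top\beta))\}x_i,\\
I_n(\beta)&=\sum_{i=1}^n\dot u^2(x_i^\top\beta)\,\ddot b(u(x_i^\top\beta))\,x_ix_i^\top .
\end{align*}
The MLE $\hat\beta_n$ is a measurable choice of maximizer of $l_n$, set to $0$ if there is none.

\subsection{Examples of Links}

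Normal, logistic and Poisson regression have $u(t)=t$. The probit model has $u(t)=\log[\Phi(t)/\{1-\Phi(t)\}]$. Negative binomial regression with known dispersion parameter $\vartheta$ and logarithmic link has $u(t)=t-\log(\vartheta+e^t)$. All five satisfy (H.3) and (H.4) below.

\subsection{The LIL Constant of an Estimator}

Let $\F_n=\sigma(y_1,\ldots,y_n)$. An \emph{estimator} is any sequence $T=(T_n)$ of $\F_n$-measurable random vectors in $\R^p$. This includes weighted, penalized, Bayes and post-selection estimators. Put
\begin{equation}\label{eq:L}
|h|_{n,\beta}=\left(\frac{h^\top I_n(\beta)h}{2\log\log n}\right)^{1/2},
\qquad
L(T,\beta)=\limsup_{n\to\infty}|T_n-\beta|_{n,\beta}.
\end{equation}
We call $L(T,\beta)$ the \emph{LIL constant} of $T$ at $\beta$, although for a general $T$ it may be random. When it is finite, its square is the upper limit of the Kullback--Leibler divergence between the true and the fitted laws of $(y_1,\ldots,y_n)$, divided by $\log\log n$.

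\section{ATTAINABLE LIL CONSTANTS}

\subsection{Preliminaries and Notations}

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $x_+^2=(x_+)^2$. Let $E\subset\R^p$. No measurability is required of $E$ or of functions on it. A function $c:E\to[0,1]$ is \emph{attainable} if there is one estimator $T$ such that
\[
L(T,\beta)\le c(\beta)\quad P_\beta\text{-a.s.},\qquad\text{for every }\beta\in E .
\]

The \emph{level} $\lev(\beta,\beta')$ of two distinct points is the integer $k$ with $2^{-k-1}<\|\beta-\beta'\|\le2^{-k}$. A function $c:E\to[0,\infty)$ is \emph{balanced} if there are real numbers $s_k(\beta)$, for $k\ge1$ and $\beta\in E$, such that
\begin{align}
&s_k(\beta)+s_k(\beta')\le0&&\text{whenever }\beta,\beta'\in E\text{ and }\lev(\beta,\beta')=k,\label{eq:B1}\\
&\sum_{k\ge1}k^{-(c(\beta)+s_k(\beta))_+^2}<\infty&&\text{for every }\beta\in E.\label{eq:B2}
\end{align}
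One may think of $s_k(\beta)$ as the distance by which the MLE is pulled towards $\beta$ at sample sizes near $4^k$. Condition \eqref{eq:B1} says that a pull towards one point is paid for by its neighbours. The $k$th term of \eqref{eq:B2} is roughly the probability that the error still exceeds $c(\beta)$ after the pull.

For a nonempty bounded set $F$, let $\cN(F,\rho)$ be the least number of sets of diameter at most $\rho$ that cover $F$. Define
\[
\oD(F)=\limsup_{k\to\infty}\frac{\log\log\{2+\cN(F,2^{-k})\}}{\log k},
\qquad
D(E)=\inf\Big\{\sup_j\oD(F_j):E\subset\bigcup_{j\ge1}F_j\Big\}.
\]
The first quantity is the functional dimension of \cite{Kolmogorov1959}. The second is derived from it in the way that packing dimension is derived from upper box dimension \citep{Tricot1982}. Both lie in $[0,1]$. If $\oD(F)<1$, then $\log\cN(F,2^{-k})=o(k)$. So a countable union of such sets has packing dimension zero, and $D(E)=1$ for every $E$ of positive packing dimension.

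\subsection{Regularity Conditions}

The following conditions are assumed in all of our results.
\begin{itemize}
\item (H.1): The design is bounded, that is, $\sup_i\|x_i\|<\infty$.
\item (H.2): The smallest eigenvalue of $n^{-1}\sum_{i\le n}x_ix_i^\top$ is bounded away from zero for $n\ge n_0$, for some $n_0\ge16$.
\item (H.3): The function $u:\R\to\Theta$ has three continuous derivatives, and $\dot u>0$.
\item (H.4): For $\mu$-almost every $y$, the function $t\mapsto yu(t)-b(u(t))$ is concave.
\end{itemize}

\begin{remark}
As in \cite{Yang2019}, the information grows linearly, but $I_n(\beta)/n$ need not converge. Condition (H.4) is used only to expand the MLE in Lemma~\ref{lem:exp}. None of the lower bounds for general estimators needs it.
\end{remark}

\subsection{The Characterization}

Our benchmark is the following form of the classical LIL.

\begin{lemma}\label{lem:mle}
For every $\beta\in\R^p$, we have $L(\hat\beta,\beta)=1$ $P_\beta$-a.s.
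\end{lemma}

The main theorem describes every possible improvement on it.

\begin{theorem}\label{thm:main}
Let $E\subset\R^p$ and $c:E\to[0,1]$. The following are equivalent.
\begin{itemize}
\item[(a)] The function $c$ is attainable.
\item[(b)] For every $\eps>0$, the function $c+\eps$ is balanced.
\item[(c)] The function equal to $c$ on $E$ and to $1$ on $\R^p\setminus E$ is attainable, by an estimator for which $T_n$ is a function of $\hat\beta_n$.
\end{itemize}
\end{theorem}

Condition (b) does not mention the response family, the link or the design. Hence all GLMs with $p$ coefficients that satisfy (H.1)--(H.4) have the same attainable functions. By (c), whatever can be achieved when $\beta\in E$ is known can also be achieved without that knowledge, at no cost elsewhere.

The estimator behind (c) combines selection with soft thresholding \citep{Donoho1994}. Among the points compatible with the MLE it selects one whose value $s_k$ is nearly the largest. If that value is positive, it moves the MLE towards the selected point by that amount. For $E=\{0\}$ and $c=0$ this is essentially the pre-test estimator with the Hannan--Quinn penalty.

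\subsection{The Best Constant on a Set}

The next theorem limits the size of the set on which a given constant is reached, even with positive probability only.

\begin{theorem}\label{thm:dim}
For every estimator $T$ and every $t\in[0,1)$,
\[
D\big(\{\beta:P_\beta\{L(T,\beta)\le t\}>0\}\big)\le t^2 .
\]
\end{theorem}

For the ternary Cantor set $D=1$. So the factor $\sqrt{(1-\alpha)/8}$ quoted in the Introduction can be replaced by the optimal factor $1$, for every $\alpha<1$.

Let $\kappa(E)$ be the smallest constant that is attainable on $E$. The minimum exists by Lemma~\ref{lem:mle} and Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:kappa}
For every nonempty $E\subset\R^p$,
\begin{equation}\label{eq:kappa}
\sqrt{D(E)}\le\kappa(E)\le\frac{1+\sqrt{D(E)}}2 .
\end{equation}
In particular, $\kappa(E)<1$ if and only if $D(E)<1$.
\end{theorem}

If the gain is allowed to vary with $\beta$, we obtain a description of the sets of almost sure superefficiency.

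\begin{corollary}\label{cor:super}
For $E\subset\R^p$ the following are equivalent.
\begin{itemize}
\item[(i)] Some estimator has $P_\beta\{L(T,\beta)<1\}>0$ for every $\beta\in E$.
\item[(ii)] $E$ is covered by countably many bounded sets $F_j$ with $\oD(F_j)<1$.
\item[(iii)] Some estimator has $L(T,\beta)\le1$ a.s.\ for every $\beta\in\R^p$, and $L(T,\beta)<1$ a.s.\ for every $\beta\in E$.
\end{itemize}
\end{corollary}

Consider what this says about subset selection. By Lemma~\ref{lem:mle}, applied to the simplest correct model, a strongly consistent criterion followed by the MLE has constant $0$ at $\beta=0$ and constant $1$ at every other point. Corollary~\ref{cor:super} shows that it can be strictly improved at uncountably many points. It also shows that no procedure, even one that is told the correct sub-model, improves it on a set of positive packing dimension.

\section{EXAMPLES}

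Every countable set $\{\beta_1,\beta_2,\ldots\}$ has $\kappa=0$. Indeed, take $s_k(\beta_j)=2$ if $2^{-k}<\min_{i<j}\|\beta_i-\beta_j\|$, and $s_k(\beta_j)=-2$ otherwise. Giving priority to earlier points is the idea of \cite{Cover1973}, who showed how to identify a mean from a countable list with finitely many errors.

We now construct compact sets that fill the range \eqref{eq:kappa}. Fix $0\le\delta\le a\le1$, and for $j\ge0$ put
\[
g_j=\lfloor2^{\delta j}\rfloor,\qquad h_j=2\lfloor2^{(a-\delta)j}\rfloor .
\]
The interval $[2^{j+3},2^{j+4})$ contains $2^{j+1}\ge g_jh_j$ multiples of $4$. Let $\cK_j$ consist of the first $g_jh_j$ of them, and split $\cK_j$ into $g_j$ \emph{groups} of $h_j$ consecutive elements. Let $\Omega$ be the set of all choices $\omega=(\omega_\Gamma)$ of one element $\omega_\Gamma$ from each group $\Gamma$, over all $j$. Define
\[
\beta(\omega)=\Big(\frac34\sum_\Gamma2^{-\omega_\Gamma},0,\ldots,0\Big)^\top,
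\qquad E_{a,\delta}=\{\beta(\omega):\omega\in\Omega\}.
\]
Among the first $K$ binary places of the sum, $K^{a+o(1)}$ are available and $K^{\delta+o(1)}$ are used. Let $Q\subset E_{a,\delta}$ be the countable set of those $\beta(\omega)$ with $\omega_\Gamma=\max\Gamma$ for all but finitely many $\Gamma$.

\begin{theorem}\label{thm:ex}
\begin{itemize}
\item[(i)] The set $E_{a,\delta}$ is compact and uncountable, with
\[
D(E_{a,\delta})=\delta,\qquad\kappa(E_{a,\delta})=\frac{\sqrt a+\sqrt\delta}2 .
\]
Hence every pair $(D,\kappa)$ allowed by \eqref{eq:kappa} occurs.
\item[(ii)] If the function equal to $t$ on $Q$ and to $t'$ on $E_{a,\delta}\setminus Q$ is attainable, then $t+t'\ge\sqrt a$.
\end{itemize}
\end{theorem}

Table~\ref{tab} lists some cases. Part (ii) shows that strong consistency has a price. The constant $1/2$ is attainable on $E_{1,0}$. But suppose that an estimator eventually equals $\beta$ under every $\beta\in Q$, as it does after a strongly consistent selection among the points of $Q$. Then $t=0$, and the estimator attains no constant below $1$ on $E_{1,0}$. In particular, the minimum of two attainable functions need not be attainable.

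\begin{table}[!htbp]
\centering
\caption{Best LIL constants. The MLE has constant $1$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Set $E$&$D(E)$&$\kappa(E)$\\
\midrule
Countable set, or $E_{0,0}$&$0$&$0$\\
$E_{1,0}$&$0$&$1/2$\\
$E_{\delta,\delta}$&$\delta$&$\sqrt\delta$\\
$E_{1,\delta}$&$\delta$&$(1+\sqrt\delta)/2$\\
Ternary Cantor set, or a sub-model of dimension at least $1$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\section{DISCUSSION}

Theorem~\ref{thm:main} reduces the comparison of LIL constants over all estimators to a condition on pairs of points. It is a pointwise asymptotic result, and for a general $E$ we make no claim that the optimal estimator is easy to compute.

The information norm matters. If $I_n(\beta)/n$ converges to a multiple of the identity, as it does when $p=1$ and the limit exists, then $L$ is proportional to the Euclidean LIL constant, and our results apply to the latter. Otherwise the Euclidean constant depends on directions as well as distances, and we have not characterized it. We have also not treated the weakly dependent responses of \cite{Yang2019}, for which the GLM does not specify a joint likelihood.

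\section{APPENDIX}

Two ideas in the lower bounds come from earlier work. Adding up the probabilities of a first error over a sequence of scales is the method of \cite{Duchi2024}. Using a two-point comparison to shrink a set of parameters scale by scale is the method of \cite{Vovk2009}. Here the two-point comparison is made at the LIL scale with unequal error exponents, and these exponents give the numbers $s_k(\beta)$.

By (H.1)--(H.3), for every closed ball $B$ there is a constant $C$ such that, for $n\ge n_0$, $\beta,\beta'\in B$ and $h\in\R^p$,
\begin{gather}
C^{-1}n\|h\|^2\le h^\top I_n(\beta)h\le Cn\|h\|^2,\qquad
0\le h^\top\{I_{n+1}(\beta)-I_n(\beta)\}h\le C\|h\|^2,\label{eq:info}\\
|h|_{n,\beta'}\le(1+C\|\beta-\beta'\|)\,|h|_{n,\beta}.\label{eq:norms}
\end{gather}
The value of $C$ may change from line to line. We often use the fact that \eqref{eq:B2} forces $c(\beta)+s_k(\beta)>0$ for all large $k$.

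\appendix

\section{Lemmas}

In the first two lemmas $\beta$ is fixed, $S_n=S_n(\beta)$, $I_n=I_n(\beta)$ and $e_i=y_i-\dot b(\theta_i)$. The $\theta_i$ lie in a compact subset of $\Theta$. So, uniformly in $i$ and for small $|\lambda|$,
\begin{equation}\label{eq:mgf}
\log\mathbb E_\beta e^{\lambda e_i}=\tfrac12\ddot b(\theta_i)\lambda^2+O(|\lambda|^3).
\end{equation}

\begin{lemma}\label{lem:exp}
Under $P_\beta$, we have $\hat\beta_n-\beta=I_n^{-1}S_n+O(n^{-4/5})$ and $\hat\beta_n\to\beta$ almost surely.
\end{lemma}

\begin{proof}
The $e_i$ are uniformly sub-exponential. By Bernstein's inequality and the Borel--Cantelli lemma, almost surely both $S_n$ and $V_n=\sum_{i\le n}e_i\ddot u(x_i^\top\beta)x_ix_i^\top$ are $O(\sqrt{n\log n})$, and $\sum_{i\le n}|e_i|=O(n)$. For $\|h\|\le1$, the Hessian of $l_n$ at $\beta+h$ is then $-I_n+V_n+O(n\|h\|)$. Hence
\[
S_n(\beta+h)=S_n-I_nh+O(n^{1/5})\qquad\text{uniformly for }\|h\|\le n^{-2/5}.
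\]
By \eqref{eq:info}, for large $n$ we have $h^\top S_n(\beta+h)<0$ whenever $\|h\|=n^{-2/5}$. By concavity, $l_n$ attains its maximum, and does so only inside this sphere. The score vanishes at a maximizer, which gives the expansion.
\end{proof}

\begin{lemma}\label{lem:max}
For $\eps\in(0,1)$ there is a constant $C$ such that, for all large $k$ and all $r\in[0,5]$,
\[
P_\beta\Big\{\max_{4^k\le n<4^{k+1}}|I_n^{-1}S_n|_{n,\beta}>r+\eps\Big\}\le Ck^{-r^2}.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\eta)^2(r+\eps)\ge r$ for all $r\in[0,5]$. By \eqref{eq:info}, the range of $n$ splits into a bounded number of intervals $[n',n'']$ such that $I_{n'}-(1-\eta)^2I_{n''}$ is non-negative definite. Take a finite set of unit vectors $v$ with $\max_vv^\top w\ge(1-\eta)\|w\|$ for all $w$. Since $\log\log n\ge\log k$, the event in the lemma implies that, for one of these intervals and vectors,
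\[
\max_{n\le n''}v^\top I_{n''}^{-1/2}S_n>\lambda:=r\sqrt{2\log k}.
\]
The variable $v^\top I_{n''}^{-1/2}S_{n''}$ has variance $1$, and it is a linear combination of the $e_i$ with coefficients $O(2^{-k})$. By \eqref{eq:mgf}, its cumulant generating function at $\lambda$ is $\lambda^2/2+O(\lambda^32^{-k})$. Doob's maximal inequality bounds the probability of the last event by $Ce^{-\lambda^2/2}=Ck^{-r^2}$.
\end{proof}

To the level $k$ we attach the range of sample sizes $(m_k,M_k]$, where
\[
m_k=\lfloor4^k/k\rfloor,\qquad M_k=k4^k .
\]

\begin{lemma}\label{lem:window}
Let $B$ be a closed ball and $\eps\in(0,1)$. Parts (i) and (ii) hold uniformly over $\beta,\beta'\in B$.
\begin{itemize}
\item[(i)] If $\|\beta-\beta'\|\le2^{-k}$, then $|P_\beta(G)-P_{\beta'}(G)|\le Ck^{-1/2}$ for $G\in\F_{m_k}$, and $|\beta-\beta'|_{n,\beta}\le Ck^{-1/2}$ for $n_0\le n\le m_k$.
\item[(ii)] If $k=\lev(\beta,\beta')$ is large, then for every $d_0\in[\eps,9]$ there is $n\in(m_k,M_k]$ with $d_0\le|\beta-\beta'|_{n,\beta}\le d_0+\eps$.
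\item[(iii)] Let $\tau$ be a random variable in $\mathbb N\cup\{\infty\}$ and $q_k=P\{m_k<\tau\le M_k\}$. Then $q_k\to0$, and $\sum_kk^{-\eps}q_k$ is bounded by a constant depending only on $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The Kullback--Leibler divergence on $\F_{m_k}$ is $O(m_k4^{-k})=O(1/k)$, so Pinsker's inequality gives the first bound. The second follows from \eqref{eq:info}.

(ii) The quantity $|\beta-\beta'|_{n,\beta}$ is $O(k^{-1/2})$ at $n=m_k$ and has order $\sqrt{k/\log k}$ at $n=M_k$. From $n$ to $n+1$ it increases by a factor of at most $1+C/n$. Take the first $n>m_k$ at which it reaches $d_0$.

(iii) We have $q_k\le P\{m_k<\tau<\infty\}\to0$. Suppose that $k$ is the first index whose range contains a given integer, and that the range of $k+i$ also contains it. Then $4^i\le k(k+i)\le k^22^i$, so $i\le2\log_2k$. Therefore
\[
\sum_jj^{-\eps}\mathbf 1\{m_j<\tau\le M_j\}\le\sup_kk^{-\eps}(1+2\log_2k)<\infty,
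\]
and we take expectations.
\end{proof}

The next lemma is the two-point comparison. Its proof is the usual change of measure to an intermediate parameter.

\begin{lemma}\label{lem:two}
Let $B$ be a closed ball and $\eps,\eta\in(0,1)$. The following holds for all $k\ge k_0(B,\eps,\eta)$. Let $\beta,\beta'\in B$ have level $k$, let $m_k<n\le M_k$, and suppose that $d=|\beta-\beta'|_{n,\beta}\le10$. Let $G\in\F_{m_k}$ and $A,A'\in\F_n$ satisfy $G\subset A\cup A'$ and $P_\beta(G)\ge\eta$. If $r,r'\ge0$ and
\[
P_\beta(A)\le\min(\eta/4,k^{-r^2}),\qquad P_{\beta'}(A')\le\min(\eta/4,k^{-r'^2}),
\]
then $r+r'\le d+\eps$.
\end{lemma}

\begin{proof}
Suppose that $r+r'>d+\eps$. Let $g$ be the point of $[0,d]$ nearest to $r-\eps/2$, and put $\gamma=\beta+(g/d)(\beta'-\beta)$. Then
\[
g=0\ \text{ or }\ r\ge g+\eps/2,\qquad\text{and also}\qquad g=d\ \text{ or }\ r'\ge d-g+\eps/2 .
\]
We show that $P_\gamma(A)\le\eta/4$. If $g=0$, this is assumed. Otherwise fix $\xi>1$, depending only on $\eps$, such that $(x+\eps/2)^2/\xi-x^2\ge\eps^2/8$ for $x\in[0,10]$. Let $R=dP_\gamma/dP_\beta$ on $\F_n$, let $\theta_i=u(x_i^\top\beta)$, and let $\Delta_i=u(x_i^\top\gamma)-\theta_i=O(2^{-k})$. Taylor's formula and $\log\log n=\log k+O(1)$ give
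\begin{align*}
\log\mathbb E_\beta R^\xi&=\sum_{i\le n}\big[b(\theta_i+\xi\Delta_i)-b(\theta_i)-\xi\{b(\theta_i+\Delta_i)-b(\theta_i)\}\big]\\
&=\tfrac12\xi(\xi-1)(\gamma-\beta)^\top I_n(\beta)(\gamma-\beta)+O(n8^{-k})
=\xi(\xi-1)g^2\log k+O(1).
\end{align*}
By H\"older's inequality,
\[
P_\gamma(A)\le P_\beta(A)^{1-1/\xi}(\mathbb E_\beta R^\xi)^{1/\xi}\le Ck^{-(\xi-1)(r^2/\xi-g^2)}\le Ck^{-(\xi-1)\eps^2/8},
\]
which is at most $\eta/4$ for large $k$.

The same argument gives $P_\gamma(A')\le\eta/4$, because $|\gamma-\beta'|^2_{n,\beta'}=(d-g)^2+O(2^{-k})$ by \eqref{eq:norms}. Hence $P_\gamma(G)\le\eta/2$. For large $k$ this contradicts Lemma~\ref{lem:window}(i).
\end{proof}

The last lemma allows some slack in the level.

\begin{lemma}\label{lem:slack}
Let $c$ be balanced on $E$, and let $\eps>0$. There are numbers $s_k(\beta)\in[-2,2]$ that satisfy \eqref{eq:B2} for $c+\eps$, and such that
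\begin{equation}\label{eq:B1s}
s_k(\beta)+s_k(\beta')\le0\qquad\text{whenever }|\lev(\beta,\beta')-k|\le\log k .
\end{equation}
\end{lemma}

\begin{proof}
Let $s^0_k(\beta)$ satisfy \eqref{eq:B1} and \eqref{eq:B2}. Truncation to $[-2,2]$ is odd and non-decreasing, so it preserves \eqref{eq:B1}. It adds at most $k^{-4}$ to the $k$th term of \eqref{eq:B2}. We may therefore assume that $|s_k^0|\le2$.

Put $s_k(\beta)=\min\{s^0_j(\beta):|j-k|\le\log k\}$. Then \eqref{eq:B1s} holds. Fix $\beta$, and let $j=j(k)$ attain the minimum, so that $j/2\le k\le2j$. For large $k$ we have $r_j:=c(\beta)+s_j^0(\beta)>0$, and therefore
\[
k^{-(c(\beta)+\eps+s_k(\beta))^2}\le Cj^{-r_j^2-\eps^2}.
\]
Each $j$ equals $j(k)$ for at most $1+2\log(2j)$ values of $k$. So the series converges.
\end{proof}

\section{Proof of Lemma~\ref{lem:mle}}

By Lemma~\ref{lem:exp} we may replace $\hat\beta_n-\beta$ by $I_n^{-1}S_n$. Lemma~\ref{lem:max} with $r=1+\eps$ and the Borel--Cantelli lemma give $L(\hat\beta,\beta)\le1$.

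For the lower bound we use the following LIL \citep[Chapter~7]{Petrov1995}. If $X_i$ are independent and centered, $\sup_i\mathbb E|X_i|^3<\infty$, and $\sigma_n^2=\sum_{i\le n}\mathbb EX_i^2$ satisfies $\liminf\sigma_n^2/n>0$, then
\[
\limsup_{n\to\infty}\frac{X_1+\cdots+X_n}{\sqrt{2\sigma_n^2\log\log\sigma_n^2}}=1\qquad a.s.
\]
This applies to the first coordinate $S_{n1}$ of $S_n$, whose variance $I_n(1,1)$ has order $n$. By the Cauchy--Schwarz inequality, $S_n^\top I_n^{-1}S_n\ge S_{n1}^2/I_n(1,1)$. Hence $L(\hat\beta,\beta)\ge1$.\qed

\section{Proof of Theorem~\ref{thm:main}}

Clearly (c) implies (a). Step~1 proves that (a) implies (b), and Steps~2--4 prove that (b) implies (c).

\medskip\noindent\textbf{Step 1: from an estimator to the numbers $s_k$.}
Let $T$ attain $c$, and let $\eps\in(0,1)$. For $\beta\in E$, choose $N(\beta)\ge n_0$ so large that
\[
\tau_\beta=\inf\{n\ge N(\beta):|T_n-\beta|_{n,\beta}>c(\beta)+\eps\}
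\]
satisfies $P_\beta\{\tau_\beta=\infty\}\ge0.9$. Put $q_k(\beta)=P_\beta\{m_k<\tau_\beta\le M_k\}$. For $k\ge2$, define $r_k(\beta)\in[0,2]$ by
\[
k^{-r_k(\beta)^2}=\max\{q_k(\beta),k^{-4}\}.
\]
Let $B$ be the closed unit ball about $\beta$. Choose $k_0(\beta)\ge2$ such that, for $k\ge k_0(\beta)$, we have $m_k\ge N(\beta)$ and $q_k(\beta)\le1/8$, and Lemmas~\ref{lem:window} and~\ref{lem:two} apply to $B$ with $\eta=1/2$. We also require that $Ck^{-1/2}\le0.3$ in Lemma~\ref{lem:window}(i), and that $2C2^{-k}<\eps$ in \eqref{eq:norms}.

Let $\beta,\beta'\in E$ have level $k\ge\max\{k_0(\beta),k_0(\beta')\}$, and write $\bar c=c(\beta)+c(\beta')$. By Lemma~\ref{lem:window}(ii), there is $n\in(m_k,M_k]$ such that $d=|\beta-\beta'|_{n,\beta}$ lies in $[\bar c+3\eps,\bar c+4\eps]$. If $\tau_\beta$ and $\tau_{\beta'}$ both exceeded $n$, the triangle inequality and \eqref{eq:norms} would give $d<\bar c+3\eps$. Thus
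\[
G:=\{\tau_\beta>m_k,\ \tau_{\beta'}>m_k\}\subset\{m_k<\tau_\beta\le n\}\cup\{m_k<\tau_{\beta'}\le n\}.
\]
By Lemma~\ref{lem:window}(i), $P_\beta(G)\ge0.8-0.3=1/2$. Lemma~\ref{lem:two} now gives
\begin{equation}\label{eq:rr}
r_k(\beta)+r_k(\beta')\le c(\beta)+c(\beta')+5\eps .
\end{equation}

Put $s_k(\beta)=r_k(\beta)-c(\beta)-3\eps$ for $k\ge k_0(\beta)$, and $s_k(\beta)=-2$ for smaller $k$. All these numbers are at most $2$, so \eqref{eq:rr} implies \eqref{eq:B1}. By Lemma~\ref{lem:window}(iii),
\[
\sum_{k\ge k_0(\beta)}k^{-(c(\beta)+4\eps+s_k(\beta))^2}\le\sum_kk^{-\eps^2}\{q_k(\beta)+k^{-4}\}<\infty .
\]
Hence $c+4\eps$ is balanced, which proves (b).

\medskip\noindent\textbf{Step 2: extension to $\R^p$.}
Assume (b). Let $\tilde c$ equal $c$ on $E$ and $1$ elsewhere, and fix $\eps\in(0,1/4)$. We show that $\tilde c+3\eps$ is balanced on $\R^p$.

By Lemma~\ref{lem:slack}, there are numbers $s_k(\beta)\in[-2,2]$, $\beta\in E$, that satisfy \eqref{eq:B1s} and
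\[
\Sigma(\beta):=\sum_kk^{-(c(\beta)+2\eps+s_k(\beta))_+^2}<\infty .
\]
Both properties survive if $s_k$ is replaced by $\min(s_k,1+2\eps)$, so we assume that $s_k\le1+2\eps$. Let $\Lambda_j$ be the set of integers in $[2^j,2^{j+1})$, and let $E_j=\{\beta\in E:\max(2,\Sigma(\beta))\le j\}$. For $k\in\Lambda_j$ define
\[
\tilde s_k(\gamma)=
\begin{cases}
s_k(\gamma),&\gamma\in E_j,\\
-2,&\gamma\in E\setminus E_j,\\
-\sup\{s_k(\beta)_+:\beta\in E_j,\ \lev(\beta,\gamma)=k\},&\gamma\notin E,
\end{cases}
\]
with $\sup\emptyset=0$. These numbers satisfy \eqref{eq:B1} on $\R^p$. At each point of $E$ only finitely many of them have changed, so \eqref{eq:B2} holds there.

Fix $\gamma\notin E$ and $j\ge2$. Let $W$ be the set of $k\in\Lambda_j$ that equal $\lev(\beta,\gamma)$ for some $\beta\in E_j$. For $k\in\Lambda_j\setminus W$ we have $\tilde s_k(\gamma)=0$. If $W$ is nonempty, let $k^*=\max W$, and choose $\beta^*\in E_j$ with $\lev(\beta^*,\gamma)=k^*$.

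Suppose that $k\in W$ and $k\le k^*-2$. If $\beta\in E_j$ and $\lev(\beta,\gamma)=k$, then $2^{-k-2}<\|\beta-\beta^*\|\le2^{-k+1}$. So $\lev(\beta,\beta^*)$ differs from $k$ by at most $1<\log k$, and \eqref{eq:B1s} gives $s_k(\beta)\le-s_k(\beta^*)$. Hence $\tilde s_k(\gamma)\ge\min\{0,s_k(\beta^*)\}$.

We also have $1+2\eps+\tilde s_k(\gamma)\ge0$ for all $k$, and $c(\beta^*)\le1$. Allowing for the two remaining levels $k^*-1$ and $k^*$, we get
\[
\sum_{k\in\Lambda_j}k^{-(1+3\eps+\tilde s_k(\gamma))^2}
\le2^{-j\eps^2}\Big\{\sum_{k\in\Lambda_j}k^{-1}+\Sigma(\beta^*)+2\Big\}\le2^{-j\eps^2}(j+3).
\]
The final bound also holds if $W$ is empty. It is summable in $j$, so \eqref{eq:B2} holds at $\gamma$.

\medskip\noindent\textbf{Step 3: an estimator within $9\eps$ of the target.}
Put $f=\tilde c+3\eps\le2$. Apply Lemma~\ref{lem:slack} to $f$ on $\R^p$, and denote the resulting numbers by $s_k$. For $n\ge n_0$, let $k=\lfloor\log_4n\rfloor$, let $z_n$ be $\hat\beta_n$ rounded to the lattice $n^{-1}\mathbb Z^p$, and write $|\cdot|_*=|\cdot|_{n,z_n}$. Define
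\[
\mathcal C_n=\{\gamma\in\R^p:|z_n-\gamma|_*\le f(\gamma)+s_k(\gamma)+3\eps\}.
\]
If $\mathcal C_n$ is empty, put $T_n=z_n$. Otherwise choose $\gamma^*\in\mathcal C_n$, depending only on $(n,z_n)$, such that $s_k(\gamma^*)\ge\sup_{\mathcal C_n}s_k-\eps$. With $t=s_k(\gamma^*)_+$, put
\[
T_n=\gamma^*+\Big(1-\frac{t}{|z_n-\gamma^*|_*}\Big)_+(z_n-\gamma^*),
\]
which is read as $\gamma^*$ if $z_n=\gamma^*$. Since $z_n$ takes countably many values, $T_n$ is measurable.

Fix $\beta$. Apply Lemma~\ref{lem:max} with $r=f(\beta)+\eps+s_k(\beta)$, which lies in $(0,5]$ for large $k$. By the Borel--Cantelli lemma, $P_\beta$-a.s.\ we have $|I_n^{-1}S_n|_{n,\beta}\le f(\beta)+s_k(\beta)+2\eps$ for all large $n$. Lemma~\ref{lem:exp} and \eqref{eq:norms} then show that $\beta\in\mathcal C_n$ for all large $n$. For these $n$,
\begin{equation}\label{eq:best}
s_k(\beta)\le s_k(\gamma^*)+\eps\le t+\eps .
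\end{equation}

If $|\beta-\gamma^*|_*\le\eps$, then by \eqref{eq:best}
\[
|T_n-\beta|_*\le\eps+(|z_n-\gamma^*|_*-t)_+\le\eps+(f(\beta)+s_k(\beta)+4\eps-t)_+\le f(\beta)+6\eps .
\]

Otherwise $\eps<|\beta-\gamma^*|_*\le10$, since both points lie in $\mathcal C_n$. By \eqref{eq:info}, $\|\beta-\gamma^*\|$ then has exact order $2^{-k}\sqrt{\log k}$. So $\lev(\beta,\gamma^*)=k+O(\log\log k)$, and for large $n$ \eqref{eq:B1s} gives $s_k(\beta)+s_k(\gamma^*)\le0$. Thus $s_k(\beta)+t\le0$ if $t>0$, while $s_k(\beta)+t\le\eps$ by \eqref{eq:best} if $t=0$. It follows that
\[
|T_n-\beta|_*\le|z_n-\beta|_*+t\le f(\beta)+4\eps .
\]
Since $z_n\to\beta$, the two cases and \eqref{eq:norms} give $L(T,\beta)\le\tilde c(\beta)+9\eps$ a.s., for every $\beta$.

\medskip\noindent\textbf{Step 4: removing $\eps$.}
By Step~3, for each $j\ge1$ there is an estimator $T^{(j)}$, a function of $z_n$, such that for every $\beta$, $P_\beta$-a.s.,
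\begin{equation}\label{eq:Tj}
|T_n^{(j)}-\beta|_*^2\le\tilde c(\beta)^2+4^{-j}\qquad\text{for all large }n .
\end{equation}
Put $U_n^{(1)}=T_n^{(1)}$. Given $U_n^{(j)}$, let $\Delta=|U_n^{(j)}-T_n^{(j+1)}|_*$ and $\lambda=\min(1,4^{-j}\Delta^{-2})$, with $\lambda=1$ if $\Delta=0$. Set
\[
U_n^{(j+1)}=(1-\lambda)U_n^{(j)}+\lambda T_n^{(j+1)} .
\]
Then $|U_n^{(j+1)}-U_n^{(j)}|_*=\lambda\Delta\le2^{-j}$. So $T_n=\lim_jU_n^{(j)}$ exists, and $|T_n-U_n^{(j)}|_*\le2^{1-j}$. Since $|\cdot|_*$ comes from an inner product,
\[
|U_n^{(j+1)}-\beta|_*^2=(1-\lambda)\big(|U_n^{(j)}-\beta|_*^2-\lambda\Delta^2\big)+\lambda|T_n^{(j+1)}-\beta|_*^2 .
\]
Here either $\lambda=1$ or $\lambda\Delta^2=4^{-j}$. By induction on $j$, the estimator $U^{(j)}$ therefore also satisfies \eqref{eq:Tj}. Hence $L(T,\beta)\le\tilde c(\beta)+3\cdot2^{-j}$ a.s.\ for every $j$, which proves (c).\qed

\section{Proof of Theorem~\ref{thm:dim}}

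Fix $\eps\in(0,1)$ and put $r=t+4\eps$. The set in the theorem is covered by the sets
\[
F_N=\big\{\beta:\|\beta\|\le N,\ P_\beta\{|T_n-\beta|_{n,\beta}\le t+\eps\text{ for all }n\ge N\}\ge1/N\big\},\qquad N\ge n_0 .
\]
It suffices to prove that $\oD(F_N)\le r^2+\eps$ whenever $F_N$ is nonempty. For $\beta\in F_N$ put
\[
\tau_\beta=\inf\{n\ge N:|T_n-\beta|_{n,\beta}>t+2\eps\},\qquad
Z(\beta)=\big\{k:P_\beta\{m_k<\tau_\beta\le M_k\}>k^{-r^2}\big\}.
\]
By Lemma~\ref{lem:window}(iii), uniformly in $\beta$ and $K$,
\begin{equation}\label{eq:count}
\#(Z(\beta)\cap[1,K])\le\zeta_K:=CK^{r^2+\eps}.
\end{equation}

We claim that there is $k_0$ such that
\begin{equation}\label{eq:mark}
k\in Z(\beta)\cup Z(\beta')\qquad\text{whenever }\beta,\beta'\in F_N\text{ and }k=\lev(\beta,\beta')\ge k_0 .
\end{equation}
Let $G$ be the event that $|T_j-\beta|_{j,\beta}\le t+\eps$ for $N\le j\le m_k$, so that $P_\beta(G)\ge1/N$. For large $k$, Lemma~\ref{lem:window}(i) and \eqref{eq:norms} show that $\tau_\beta$ and $\tau_{\beta'}$ both exceed $m_k$ on $G$. Choose $n\in(m_k,M_k]$ with $|\beta-\beta'|_{n,\beta}\in[2t+5\eps,2t+6\eps]$. By the triangle inequality and \eqref{eq:norms}, the two stopping times cannot both exceed $n$. Thus $G\subset\{m_k<\tau_\beta\le n\}\cup\{m_k<\tau_{\beta'}\le n\}$. Also $k^{-r^2}\le1/(4N)$ for large $k$. If \eqref{eq:mark} failed, Lemma~\ref{lem:two} with $\eta=1/N$ would give $2r\le2t+7\eps$, which is false.

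Now fix $K>k_0$, and divide $F_N$ into classes according to the set $Z=Z(\beta)\cap[1,K]$. By \eqref{eq:count} there are at most $(K+1)^{\zeta_K}$ classes. Each is covered by a bounded number of sets of diameter at most $2^{-k_0}$. Consider a subset of one class with diameter at most $2^{-k}$, where $k_0\le k<K$. If $k\notin Z$, then by \eqref{eq:mark} its diameter is at most $2^{-k-1}$. If $k\in Z$, it splits into at most $C_p$ sets of diameter at most $2^{-k-1}$, where $C_p$ depends only on $p$. Therefore
\[
\cN(F_N,2^{-K})\le C\{C_p(K+1)\}^{\zeta_K},
\]
and $\oD(F_N)\le r^2+\eps$.\qed

\section{Proof of Theorem~\ref{thm:kappa} and Corollary~\ref{cor:super}}

Theorem~\ref{thm:dim} gives the lower bound in \eqref{eq:kappa}. Applied with $t=1-1/j$ for $j\ge1$, it also shows that (i) implies (ii) in the corollary. Clearly (iii) implies (i).

For the remaining assertions, let $E\subset\bigcup_jF_j$ with $\oD(F_j)<\delta_j<1$. Taking closures does not change $\oD$, so we assume that the $F_j$ are compact. For $\beta\in E$, let $j(\beta)$ be the first index with $\beta\in F_j$. We prove that
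\begin{equation}\label{eq:profile}
c(\beta)=\frac{1+\sqrt{\delta_{j(\beta)}}}2
\end{equation}
is attainable. By Theorem~\ref{thm:main}(c), this shows that (ii) implies (iii). If $D(E)<1$, we can take all $\delta_j$ equal to any number in $(D(E),1)$, which gives the upper bound in \eqref{eq:kappa}. If $D(E)=1$, that bound follows from Lemma~\ref{lem:mle}.

For each $j$ and $k\ge1$, choose at most $\cN(F_j,2^{-k})$ points such that every point of $F_j$ is within $2^{-k}$ of one of them. Spread the mass $k^{-2}$ evenly over these points, and let $\pi_j$ be the sum of the resulting measures over $k$. For $\beta\in E$ and $j=j(\beta)$, let $w_k(\beta)$ be the $\pi_j$-mass of the closed ball of radius $2^{-k}$ about $\beta$. Then $w_k(\beta)\le2$, and $w_k(\beta)\ge\exp(-k^{\delta_j})$ for large $k$.

Call $k$ \emph{light} for $\beta$ if $w_{k+2}(\beta)\le w_{k-1}(\beta)/2$. The sum
\[
\sum_{k=1}^K\log\frac{w_{k-1}(\beta)}{w_{k+2}(\beta)}\le3\log\frac2{w_{K+2}(\beta)}
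\]
has non-negative terms. So there are $O(K^{\delta_j})$ light levels up to $K$.

Suppose that $j(\beta)=j(\beta')$ and $\lev(\beta,\beta')=k$. The closed balls of radius $2^{-k-2}$ about $\beta$ and $\beta'$ are disjoint, and both lie within $2^{-k+1}$ of each of the two points. Hence $k$ is light for a point whose ball has the smaller mass.

Choose $k_0(\beta)$ such that $2^{-k_0(\beta)}$ is less than the distance from $\beta$ to $\bigcup_{i<j(\beta)}F_i$. With $j=j(\beta)$, put
\[
s_k(\beta)=
\begin{cases}
-2,&k<k_0(\beta),\\
-(1-\sqrt{\delta_j})/2,&k\ge k_0(\beta)\text{ and $k$ is light for }\beta,\\
(1-\sqrt{\delta_j})/2,&\text{otherwise.}
\end{cases}
\]
Two points with level $k\ge\max\{k_0(\beta),k_0(\beta')\}$ have the same index $j$, so \eqref{eq:B1} holds. For $k\ge k_0(\beta)$, the quantity $c(\beta)+\eps+s_k(\beta)$ equals $\sqrt{\delta_j}+\eps$ at light levels and $1+\eps$ at the others. The count of light levels now gives \eqref{eq:B2} for $c+\eps$. By Theorem~\ref{thm:main}, the function \eqref{eq:profile} is attainable.\qed

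\section{Proof of Theorem~\ref{thm:ex}}

Order the groups from left to right. Suppose that $\omega$ and $\omega'$ first differ at $\Gamma$, with $k=\omega_\Gamma<\omega'_\Gamma$. Since all exponents are multiples of $4$, the number $2^k\|\beta(\omega)-\beta(\omega')\|$ lies in $\frac34[\frac{14}{15},\frac{16}{15}]=[0.7,0.8]$. Thus
\begin{equation}\label{eq:lev}
\lev(\beta(\omega),\beta(\omega'))=k .
\end{equation}
In particular, $\beta(\cdot)$ is a homeomorphism from the product space $\Omega$ onto $E=E_{a,\delta}$, which is therefore compact and uncountable. We identify the two spaces. A \emph{cylinder} is a set obtained by fixing finitely many initial coordinates.

\medskip\noindent\textbf{Step 1: the dimension.}
Fixing the coordinates in $\cK_0,\ldots,\cK_j$ divides $E$ into $\prod_{i\le j}h_i^{g_i}=\exp\{O(j^22^{\delta j})\}$ sets of diameter at most $2^{-2^{j+4}}$. So $\oD(E)\le\delta$. Conversely, in any countable cover of $E$ by closed sets, one member contains a cylinder, by Baire's theorem. For large $j$, that cylinder contains $2^{g_j}$ points at mutual distances greater than $2^{-2^{j+4}}$. Hence $D(E)=\delta$.

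\medskip\noindent\textbf{Step 2: the upper bound for $\kappa$.}
Put $c=(\sqrt a+\sqrt\delta)/2$ and $\sigma=(\sqrt a-\sqrt\delta)/2$. Let $s_k(\omega)=-\sigma$ if $k$ is one of the $\omega_\Gamma$. Let $s_k(\omega)=\sigma$ for the other $k\in\bigcup_j\cK_j$, and $s_k(\omega)=2$ for all remaining $k$. Then \eqref{eq:lev} gives \eqref{eq:B1}. The quantity $c+\eps+s_k(\omega)$ equals $\sqrt\delta+\eps$ at $g_j\le2^{\delta j}$ levels of $\cK_j$, and $\sqrt a+\eps$ at the others, of which there are at most $2^{aj+1}$. Outside $\bigcup_j\cK_j$ it exceeds $2$. So \eqref{eq:B2} holds for $c+\eps$, and $\kappa(E)\le c$ by Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Step 3: a consequence of balance.}
Now let $c$ be any balanced function on $E$, and write $r_k=c+s_k$. The sets
\[
\Omega_N=\Big\{\omega:\sum_kk^{-r_k(\omega)_+^2}\le N,\ r_k(\omega)>0\text{ for all }k\ge N\Big\}
\]
cover $\Omega$. Let $\omega\in\Omega_N$ and $2^{j+3}\ge N$. The number of $k\in\cK_j$ with $r_k(\omega)\le\rho$ is zero if $\rho\le0$, and at most $N2^{(j+4)\rho^2}$ if $\rho>0$. Hence, uniformly on $\Omega_N$ as $j\to\infty$,
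\begin{equation}\label{eq:few}
\#\{k\in\cK_j:r_k(\omega)\le\rho\}=
\begin{cases}
o(g_jh_j),&\text{if }\rho<\sqrt a,\\
o(g_j),&\text{if }\rho<\sqrt\delta .
\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 4: the lower bound for $\kappa$.}
Suppose that a constant $c$ with $2c<\sqrt a+\sqrt\delta$ is balanced. Write $2c=\rho_1+\rho_2$ with real numbers $\rho_1<\sqrt a$ and $\rho_2<\sqrt\delta$. By Baire's theorem, some $\Omega_N$ is dense in a cylinder. Take $j$ large, and fix the coordinates before $\cK_j$ consistently with this cylinder. For every choice $v$ of the $g_j$ coordinates in $\cK_j$, pick $\omega^v\in\Omega_N$ that begins with the fixed coordinates followed by $v$.

Choose $v$ and a group $\Gamma\subset\cK_j$ uniformly and independently. Obtain $v'$ from $v$ by drawing the coordinate at $\Gamma$ afresh, uniformly from $\Gamma$. Put $k=v_\Gamma$. With probability at least $1/4$ we have $k<v'_\Gamma$. In that case \eqref{eq:lev} and \eqref{eq:B1} give $r_k(\omega^v)+r_k(\omega^{v'})\le2c$, so that
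\[
r_k(\omega^v)\le\rho_2\qquad\text{or}\qquad r_k(\omega^{v'})\le\rho_1 .
\]
Given $v$, the level $k$ is uniform on $g_j$ values. Given $v'$, it is uniform on all $g_jh_j$ elements of $\cK_j$. By \eqref{eq:few}, both alternatives have probability $o(1)$, which is a contradiction. With Theorem~\ref{thm:main}, this proves (i).

\medskip\noindent\textbf{Step 5: proof of (ii).}
Let $\eps>0$ and $\rho<\sqrt a$. By Theorem~\ref{thm:main}, the function equal to $t+\eps$ on $Q$ and to $t'+\eps$ on $E\setminus Q$ is balanced. Take any cylinder, and a point $\omega\in Q$ in it. For large $j$, the coordinates in $\cK_j$ are not fixed by the cylinder, and $\omega_\Gamma=\max\Gamma$ for all $\Gamma\subset\cK_j$. At least half of the elements of $\cK_j$ are not the maximum of their group. By \eqref{eq:few}, one of these, say $k\in\Gamma$, has $t+\eps+s_k(\omega)>\rho$.

Consider the smaller cylinder of all $\omega'$ that agree with $\omega$ before $\Gamma$ and have $\omega'_\Gamma=k$. By \eqref{eq:lev} and \eqref{eq:B1}, each of its points satisfies
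\[
s_k(\omega')<t+\eps-\rho .
\]
Repeating the construction gives nested cylinders. Their common point $\omega'$ is not in $Q$, and it satisfies this inequality for infinitely many $k$. Since $t'+\eps+s_k(\omega')>0$ for large $k$, we get $t+t'+2\eps>\rho$. Letting $\eps\downarrow0$ and $\rho\uparrow\sqrt a$ completes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Bahadur(1964)]{Bahadur1964}
Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. The Annals of Mathematical Statistics, 35, 1545--1552.

\bibitem[Cover(1973)]{Cover1973}
Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. The Annals of Statistics, 1, 862--871.

\bibitem[Donoho and Johnstone(1994)]{Donoho1994}
Donoho, D. L., \& Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. Biometrika, 81, 425--455.

\bibitem[Duchi and Haque(2024)]{Duchi2024}
Duchi, J., \& Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. Proceedings of the 37th Conference on Learning Theory, PMLR 247. arXiv:2402.08794.

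\bibitem[Ermakov(2012)]{Ermakov2012}
Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. Electronic Journal of Statistics, 6, 2150--2184.

\bibitem[Fahrmeir and Kaufmann(1985)]{Fahrmeir1985}
Fahrmeir, L., \& Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. The Annals of Statistics, 13, 342--368.

\bibitem[Farrell(1964)]{Farrell1964}
Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. The Annals of Mathematical Statistics, 35, 36--72.

\bibitem[Hannan and Quinn(1979)]{Hannan1979}
Hannan, E. J., \& Quinn, B. G. (1979). The determination of the order of an autoregression. Journal of the Royal Statistical Society, Series B, 41, 190--195.

\bibitem[He and Wang(1995)]{He1995}
He, X., \& Wang, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. Proceedings of the American Mathematical Society, 123, 563--573.

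\bibitem[Kirichenko and Gr\"unwald(2020)]{Kirichenko2020}
Kirichenko, A., \& Gr\"unwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

\bibitem[Kolmogorov and Tikhomirov(1959)]{Kolmogorov1959}
Kolmogorov, A. N., \& Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Matematicheskikh Nauk, 14(2), 3--86.

\bibitem[Le Cam(1953)]{LeCam1953}
Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. University of California Publications in Statistics, 1, 277--330.

\bibitem[Nelder and Wedderburn(1972)]{Nelder1972}
Nelder, J. A., \& Wedderburn, R. W. M. (1972). Generalized linear models. Journal of the Royal Statistical Society, Series A, 135, 370--384.

\bibitem[Petrov(1995)]{Petrov1995}
Petrov, V. V. (1995). Limit Theorems of Probability Theory: Sequences of Independent Random Variables. Oxford University Press.

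\bibitem[Qian and Wu(2006)]{Qian2006}
Qian, G., \& Wu, Y. (2006). Strong limit theorems on model selection in generalized linear regression with binomial responses. Statistica Sinica, 16, 1335--1365.

\bibitem[Tricot(1982)]{Tricot1982}
Tricot, C. (1982). Two definitions of fractional dimension. Mathematical Proceedings of the Cambridge Philosophical Society, 91, 57--74.

\bibitem[Vovk(2009)]{Vovk2009}
Vovk, V. (2009). Superefficiency from the vantage point of computability. Statistical Science, 24, 73--86.

\bibitem[Yang et al.(2019)]{Yang2019}
Yang, X., Song, S., \& Zhang, H. (2019). Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676.

\end{thebibliography}
\end{document}
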